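\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ut}{\mathsf{u}}
\newcommand{\sw}{\mathsf{SW}}
\newcommand{\vsw}{\mathsf{VSW}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\pool}{\operatorname{pool}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bnu}{\bar\nu}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\QP}{\mathrm{QP}}

\title{\bf The Distortion of Polynomial-Time\\ Threshold Approval Multiwinner Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

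\begin{document}
\maketitle

\begin{abstract}
We consider elections in which voters have unit-sum utilities over $m$ candidates, report approvals with respect to $t$ common thresholds, and evaluate a size-$k$ committee by a monotone symmetric norm. Latifian, Nilipour, and Voudouris showed that deterministic distortion $O(m^{1/t})$ is attainable for every norm, and asked whether polynomial-time rules can do as well. Assuming that NP has no quasi-polynomial-time algorithms, we show that they cannot. In the worst case over committee sizes and efficiently computable norms, the optimal distortion of deterministic polynomial-time rules is
\[
\Theta\bigl(\min\{t,\ \log m/\log\log m\}\cdot m^{1/t}\bigr).
\]
We also classify individual norms by a parameter $\kappa(k)$ that we call the pooling gap. For every efficiently computable norm, $O(\log m)$ thresholds allow distortion $O(\kappa(k))$ in polynomial time. Under the same assumption, a loss of $\Omega(\kappa(k^{1-\varepsilon}))$ is unavoidable even if the exact utilities are known. Assuming only $\mathrm{P}\ne\NP$, such a norm admits a deterministic polynomial-time rule with constant distortion if and only if its pooling gap is bounded.
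\end{abstract}

\section{Introduction}
A multiwinner voting rule may fail to select a committee of high social welfare for two reasons. The ballots may say too little about the utilities of the voters, or a good committee may be hard to compute even when the utilities are known. The literature on \emph{distortion} mainly measures the first loss \citep{procaccia,boutilier,survey}, and the literature on approximation algorithms measures the second. A rule that is meant to be run on large elections suffers both.

\citet{source} recently bounded the first loss in a very general setting. Each voter reports which of $t$ common \emph{thresholds} are reached by her utility for each candidate. Her utility for a committee is an arbitrary normalized monotone symmetric norm of her utilities for its members. With $m$ candidates, they obtained distortion $O(m^{1/t})$ deterministically and $O(m^{1/(t+1)})$ with randomization. The norm does not appear in these bounds, and $O(\log m)$ thresholds always give constant distortion. However, their rules optimize exactly over all committees. They asked whether comparable guarantees are possible in polynomial time.

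For $\ell_p$ norms and non-increasing ordered weighted averages (OWA), welfare is submodular and the greedy algorithm gives a positive answer \citep{nemhauser,skowron}. Other norms express complementarities. Suppose that a voter judges a committee by its best working group, and that a group of $r$ members is worth their total utility divided by $\sqrt r$. This is the \emph{weak-$\ell_2$} norm. If the committee has a member of utility $1$, then the first eighty additional members of utility $1/10$ give her nothing, whereas the next one helps. Our goal is to understand \emph{which norms allow low distortion in polynomial time, and how the computational loss interacts with the loss of information}.

\subsection{Our Contribution}
We consider norms that can be evaluated in polynomial time. Our results are expressed through one parameter. Take $d$ vectors with at most $k$ entries each, merge their entries into one sorted list, and replace each consecutive group of $d$ entries by its average. The \emph{pooling gap} $\kappa(k)$ is the largest factor by which the average norm of the original vectors can exceed the norm of this pooled vector.

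In Section~\ref{sec:upper}, we give a deterministic polynomial-time $32\kappa(k)$-approximation of the optimal welfare for every norm, and prove that $\kappa(k)=O(\log k/\log\log k)$ always holds. This yields polynomial-time rules with distortion $O(\min\{t,\kappa(k)\}\cdot m^{1/t})$ in the deterministic case and $O(\min\{t,\kappa(k)\}\cdot m^{1/(t+1)})$ in the randomized case.

In Section~\ref{sec:lower}, we show that the pooling gap is an obstacle for \emph{every} norm, even for algorithms that see the exact utilities. If $\mathrm{P}\ne\NP$, then constant distortion is possible in deterministic polynomial time exactly when $\kappa$ is bounded. If NP has no quasi-polynomial-time algorithms, then for no $\varepsilon>0$ can such an algorithm guarantee the ratio $\kappa(k^{1-\varepsilon})/400$. Under the latter assumption, the best polynomial-time approximation of the welfare is thus $\Theta(\log k/\log\log k)$ for the worst norm, and $\Theta((\log k)^{1/p})$ for the weak-$\ell_p$ norm with fixed $1<p<\infty$.

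In Section~\ref{sec:factorial}, we show that the two losses \emph{multiply}. Again assuming that NP has no quasi-polynomial-time algorithms, we give one explicit norm for which every deterministic polynomial-time rule has distortion $\Omega(\min\{t,\log m/\log\log m\}\cdot m^{1/t})$ for some committee size, however it places its thresholds. This matches our upper bound for every $t$.

\subsection{Related Work}
Threshold approvals were studied by \citet{benade} for participatory budgeting, and by \citet{bhaskar} for committees with additive utilities. Other tradeoffs between information and distortion concern value queries \citep{amanatidis} and communication \citep{mandal}. \citet{ebadian} studied the computation of instance-optimal single-winner lotteries from rankings. Our model is that of \citet{source}. We use their virtual utilities, and their method of hiding utility inside a threshold interval.

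For approval utilities and concave committee scores of sublinear growth, \citet{barman} determined the optimal polynomial-time approximation ratio, extending results of \citet{feige} and \citet{dudycz}. These objectives are submodular, and the ratios are constants. Our reduction from Label Cover follows the same broad plan, with a gadget that plays the role of Feige's partition systems. Its analysis has to work without concavity or sublinear growth, and with many utility scales at once.

For general symmetric norms, the best previous guarantee that we know is $O(\log k)$. It follows by running the greedy algorithm on a submodular norm that approximates the given one \citep{patton}. \citet{patton} also showed, using a maximum of scaled top-$r$ norms, that approximation by submodular norms cannot be improved by more than a doubly logarithmic factor. Our hard norms are of this type too. Their result limits one technique, whereas ours apply to all polynomial-time algorithms. The enumeration of polynomially many rounded sorted vectors is a standard tool for symmetric norms \citep{chakrabarty}, and expected norms were related to expected top-$r$ norms by \citet{ibrahimpur}. The pooling gap is a relative of the correlation gap \citep{agrawal}, and of distributional concavity in the theory of symmetric function spaces \citep{montgomery,astashkin}.

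\section{Model}\label{sec:model}
We write $[r]=\{1,\dots,r\}$, and $\ind[\cdot]$ for the indicator of a condition.

\subsection{Utilities and Elicitation Method}
There are $n$ voters and $m\ge2$ candidates. Voter $i$ has utilities $\ut_i(c)\ge0$ with $\sum_c\ut_i(c)=1$. A rule announces thresholds $1>\tau_1>\dots>\tau_t>0$, and learns for all $i$, $c$, and $j$ whether $\ut_i(c)\ge\tau_j$. Thus, two values $a\le b$ lead to the same report exactly when no threshold lies in $(a,b]$. The rule then selects a \emph{committee} of $k$ candidates, possibly at random.

\subsection{Committee Welfare and Distortion}
We fix a norm $\nm{\cdot}$ on finitely supported real sequences. It is monotone on non-negative vectors, invariant under permutations, and satisfies $\nm{(1,0,0,\dots)}=1$. All our vectors are non-negative, and we identify a vector with the multiset of its positive \emph{entries}. Let $\tp_r(x)$ be the sum of the $r$ largest coordinates of $x$. We use the classical \emph{dominance principle} \citep[Chapter IV]{bhatia}: if $\tp_r(x)\le\tp_r(y)$ for all $r$, then $\nm{x}\le\nm{y}$.

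For a set $W$ of candidates, let $\ut_i^W$ be the restriction of $\ut_i$ to $W$. The \emph{welfare} $\sw(W)=\sum_i\nm{\ut_i^W}$ is monotone and subadditive in $W$. Let $\opt$ be its maximum over committees. For given $m$ and $k$, the \emph{distortion} of a rule is the supremum of $\opt/\E[\sw(W)]$ over utility profiles with any number of voters, where $W$ is the selected committee.

A rule is \emph{polynomial-time} if it computes rational thresholds from $(m,k,t)$ in time $\mathrm{poly}(m,t)$, and its committee in time $\mathrm{poly}(n,m,t)$. We assume throughout that the norm of a rational vector can be computed in polynomial time. (If norm values are irrational, evaluation to relative error $\varepsilon$ suffices and changes our constants by a factor $1+O(\varepsilon)$.) We write $\QP$ for the class of problems solvable in deterministic time $2^{(\log N)^{O(1)}}$ on inputs of size $N$.

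\subsection{The Pooling Gap}
For real $a\ge0$, let $\ones_a$ consist of $\lfloor a\rfloor$ ones followed by $a-\lfloor a\rfloor$, and let $L(a)=\nm{\ones_a}\le a$. A \emph{count function} is a finite sum $\nu(\theta)=\sum_j w_j\ind[\theta\le a_j]$ on $\theta>0$, with $w_j\ge0$ and $a_j>0$. For a vector $x$, let $\nu_x(\theta)$ be the number of its entries that are at least $\theta$. We extend the norm to all count functions by setting
\[
\pool(\nu)\coloneqq\int_0^\infty\ones_{\nu(\theta)}\,d\theta,
\qquad
\Phi(\nu)\coloneqq\nm{\pool(\nu)}.
\]
The vector $\pool(\nu)$ is non-increasing, and therefore
\begin{equation}\label{eq:top}
\tp_r(\pool(\nu))=\int_0^\infty\min\{r,\nu(\theta)\}\,d\theta .
\end{equation}

\begin{lemma}\label{lem:phi}
The function $\Phi$ has the following properties.
\begin{enumerate}
\item[(a)] $\Phi(\nu_x)=\nm{x}$, and $\Phi(\nu)\le\int_0^\infty L(\nu(\theta))\,d\theta$.
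\item[(b)] $\Phi$ is monotone and subadditive, and $\Phi(\lambda\nu)\le\max\{1,\lambda\}\Phi(\nu)$ for $\lambda\ge0$. In particular, $L(\lambda a)\le\max\{1,\lambda\}L(a)$.
\item[(c)] $L(r)\int_0^\infty\min\{r,\nu(\theta)\}\,d\theta\le r\,\Phi(\nu)$ for every integer $r\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $\pool(\nu_x)$ is $x$ in sorted order, and by the triangle inequality. The map $a\mapsto\min\{r,a\}$ has the three properties in (b). They pass to $\Phi$ by \eqref{eq:top} and dominance. For (c), apply dominance to the vectors $\frac1r\tp_r(\pool(\nu))\ones_r$ and $\pool(\nu)$.
\end{proof}

A \emph{lottery} is a random vector $X$ with finitely many outcomes. Its count function is $\bnu=\E[\nu_X]$. The \emph{pooling gap} of the norm is
\[
\kappa(k)\coloneqq\sup_X\frac{\E\nm{X}}{\Phi(\bnu)},
\]
where $X$ ranges over the non-zero lotteries whose outcomes have at most $k$ entries. It is non-decreasing in $k$ and at least $1$. If $X$ is uniform on $d$ vectors, then \eqref{eq:top} shows that $\pool(\bnu)$ is the pooled vector described in the introduction.

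\section{Upper Bounds}\label{sec:upper}
We first bound the pooling gap. We then give an algorithm for known utilities, and finally apply it to threshold approvals.

\subsection{Preliminary Bounds}

\begin{lemma}\label{lem:universal}
For every norm and every integer $T\ge2$, we have $\kappa(k)\le T+1+\lceil\log_Tk\rceil$. In particular, $\kappa(k)=O(\log k/\log\log k)$.
\end{lemma}

\begin{proof}
Fix a lottery $X$ with at most $k$ entries, so that $\bnu\le k$. Split the integral defining $\pool(\nu_X)$ according to whether $\nu_X(\theta)\le T\bnu(\theta)$. The first part is coordinate-wise at most $\pool(T\bnu)$. Hence,
\[
\E\nm{X}\le T\,\Phi(\bnu)+\int_0^\infty\E\Bigl[L(\nu_X(\theta))\,\ind[\nu_X(\theta)>T\bnu(\theta)]\Bigr]d\theta .
\]
Where $\bnu(\theta)\le1$, the integrand is at most $\bnu(\theta)$. This range contributes at most $\Phi(\bnu)$, by Lemma~\ref{lem:phi}(c) with $r=1$.

Now consider the range where $T^{j-1}<\bnu(\theta)\le T^j$, for $1\le j\le\lceil\log_Tk\rceil$. The indicator forces $\nu_X(\theta)>T^j$, and then $L(\nu_X(\theta))\le\nu_X(\theta)L(T^j)/T^j$. The integrand is thus at most $\bnu(\theta)L(T^j)/T^j$. This range also contributes at most $\Phi(\bnu)$, by Lemma~\ref{lem:phi}(c) with $r=T^j$. Summing proves the first claim, and $T=\Theta(\sqrt{\log k})$ gives the second.
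\end{proof}

A different bound applies when there are few distinct utility values.

\begin{lemma}\label{lem:few}
Let $\nu(\theta)=\sum_{j=1}^tw_j\ind[\theta\le a_j]$. Every lottery $X$ with $\bnu\le\nu$ satisfies $\E\nm{X}\le2t\,\Phi(\nu)$.
\end{lemma}

\begin{proof}
If $\nu(\theta)>0$, then $L(\nu_X(\theta))\le(1+\nu_X(\theta)/\nu(\theta))L(\nu(\theta))$. If $\nu(\theta)=0$, then $\nu_X(\theta)=0$. In both cases, $\E[L(\nu_X(\theta))]\le2L(\nu(\theta))$. By Lemma~\ref{lem:phi}(a),
\[
\E\nm{X}\le2\int_0^\infty L(\nu(\theta))\,d\theta\le2\sum_{j=1}^ta_jL(\nu(a_j)).
\]
Each term of the sum is at most $\Phi(\nu)$, since $\pool(\nu)\ge a_j\ones_{\nu(a_j)}$.
\end{proof}

\subsection{Approximating the Optimal Welfare}
In this subsection, utilities are arbitrary non-negative rationals. Let $\ell=\lfloor\log_2k\rfloor$. A \emph{pattern with top $h$} is a vector whose entries lie in $\{h,h/2,\dots,h/2^\ell\}$, and whose count function takes a value in $\{1,2,4,\dots,2^\ell\}$ at each of these $\ell+1$ points. Count functions are monotone, so there are $\binom{2\ell+1}{\ell}\le k^2$ such patterns. Let $\mathcal P_i$ contain the zero vector, and all patterns whose top is a positive utility of voter $i$ rounded down to a power of two. Then $|\mathcal P_i|\le mk^2+1$.

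\begin{lemma}\label{lem:pattern}
For every committee $W$ and voter $i$, some $x\in\mathcal P_i$ satisfies $\nu_x\le\nu_{\ut_i^W}$ and $\nm{x}\ge\nm{\ut_i^W}/8$.
\end{lemma}

\begin{proof}
Assume that $\ut_i^W\ne0$. We modify this vector in three steps, each of which at most halves its norm. First, round the entries down to powers of two, and let $h$ be the largest result. Second, delete the entries below $h/2^\ell$. Each is less than $h/k$, so their sum is at most $h$, which is at most the norm of what remains. Third, round each positive value of the count function down to a power of two, and apply Lemma~\ref{lem:phi}(b).
\end{proof}

\begin{theorem}\label{thm:alg}
For every norm, there is a deterministic polynomial-time algorithm that, given the utilities, finds a committee of welfare at least $\opt/(32\kappa(k))$. If every voter has at most $t$ distinct positive utilities, then the welfare is also at least $\opt/(64t)$.
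\end{theorem}

\begin{proof}
Let $\kappa^*=\min\{\kappa(k),2t\}$, where one may always take $t=m$.

\medskip\noindent{\bf The relaxation.}
We choose $y\in[0,1]^m$ with $\sum_cy_c=k$, and a probability distribution $p_i$ on $\mathcal P_i$ for each voter. We maximize $\sum_i\sum_{x\in\mathcal P_i}p_i(x)\nm{x}$ subject to
\[
\sum_{x\in\mathcal P_i}p_i(x)\,\nu_x(\theta)\ \le\ \mu_i(\theta)\coloneqq\sum_{c:\,\ut_i(c)\ge\theta}y_c
\qquad\text{for all $i$ and all $\theta>0$.}
\]
Both sides are step functions with polynomially many steps, so this is a linear program of polynomial size. By Lemma~\ref{lem:pattern}, its value is at least $\opt/8$. Each $p_i$ is a lottery with at most $k$ entries and count function at most $\mu_i$. By the definition of $\kappa$ and Lemma~\ref{lem:few}, an optimal solution satisfies
\begin{equation}\label{eq:lp}
\opt\le8\kappa^*\sum_i\Phi(\mu_i).
\end{equation}

\noindent{\bf The rounding.}
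Take a prime $P\in[m,2m]$, and identify the candidates with distinct residues modulo $P$. For uniformly random residues $a,b$, let $A=\{c:(ac+b\bmod P)<Py_c\}$. The events $c\in A$ are pairwise independent, with probabilities in $[y_c,y_c+1/P]$. In particular, $\E|A|\le k+1$.

Fix $i$, $\theta$, and an integer $r\ge1$. The variable $Z=\nu_{\ut_i^A}(\theta)$ has mean $\mu\ge\mu_i(\theta)$, and $\E[Z^2]\le\mu^2+\mu$. Suppose that $\mu>0$, and let $\lambda=\min\{1,r/\mu\}$. Since $\min\{r,Z\}\ge\lambda Z-(\lambda Z)^2/(4r)$,
\[
\E[\min\{r,Z\}]\ge\lambda\mu\Bigl(1-\frac{\lambda\mu+\lambda}{4r}\Bigr)\ge\frac{\lambda\mu}2\ge\frac12\min\{r,\mu_i(\theta)\}.
\]
The resulting inequality is trivial if $\mu=0$. Integrating over $\theta$ gives $\E[\tp_r(\ut_i^A)]\ge\frac12\tp_r(\pool(\mu_i))$. By dominance, the expectation of the sorted vector $\ut_i^A$ has norm at least $\Phi(\mu_i)/2$. By convexity, $\E\nm{\ut_i^A}\ge\Phi(\mu_i)/2$.

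The algorithm goes through all $P^2$ outcomes $A$. It splits each into $\lceil|A|/k\rceil$ parts of size at most $k$, pads the parts to committees, and returns the best committee $W$ that it encounters. Subadditivity gives $\sw(A)\le\lceil|A|/k\rceil\,\sw(W)$. Moreover, $\E\lceil|A|/k\rceil\le(\E|A|+k-1)/k\le2$. Hence, $\sw(W)\ge\frac14\sum_i\Phi(\mu_i)$, which is at least $\opt/(32\kappa^*)$ by \eqref{eq:lp}.
\end{proof}

\subsection{Deterministic and Randomized Rules}
Let $\tau_j=\delta^{-j}$ for some $\delta>1$. The \emph{virtual utility} of a voter for a candidate is the largest threshold reached by her utility, or zero if there is none. Let $\vsw$ be the welfare under virtual utilities. \citet[Lemmas 3.1 and 3.2, Corollary 3.4]{source} proved that every committee $W$, and a uniformly random committee $W_0$, satisfy
\begin{equation}\label{eq:source}
\frac{\sw(W)-n\tau_tL(k)}{\delta}\le\vsw(W)\le\sw(W),
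\qquad
\opt\ge\E[\sw(W_0)]\ge\frac{nL(k)}m .
\end{equation}

\begin{theorem}\label{thm:rules}
For every norm, $t\ge1$, and $k\in[m]$, let $\kappa^*=\min\{\kappa(k),2t\}$. There is a deterministic polynomial-time rule with distortion at most $64\kappa^*\lceil(2m)^{1/t}\rceil$, and a randomized one with distortion at most $64\kappa^*\lceil m^{1/(t+1)}\rceil$.
\end{theorem}

\begin{proof}
Let $W$ be the output of Theorem~\ref{thm:alg} on the virtual utilities, which take at most $t$ positive values. By \eqref{eq:source},
\[
\sw(W)\ge\frac{\opt-n\tau_tL(k)}{32\kappa^*\delta}.
\]
The deterministic rule sets $\delta=\lceil(2m)^{1/t}\rceil$ and returns $W$. Then $n\tau_tL(k)\le\opt/2$. The randomized rule sets $\delta=\lceil m^{1/(t+1)}\rceil$ and returns $W$ or $W_0$ with equal probability. Then $\tau_t/\delta\le1/m$, so the expected welfare of $W_0$ covers the subtracted term. In both cases, the expected welfare is at least $\opt/(64\kappa^*\delta)$.
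\end{proof}

\subsection{Consequences and Special Cases}
With $t=\lceil\log_2(2m)\rceil$, the deterministic distortion is at most $128\kappa(k)$. We now estimate $\kappa$ for three families of norms. A non-increasing OWA is a non-negative combination of the norms $\tp_r$. An \emph{Orlicz norm} has the form $\inf\{\lambda>0:\sum_jg(x_j/\lambda)\le1\}$, where $g$ is convex and non-decreasing with $g(0)=0$ and $g(1)=1$; this includes $\ell_p$. For $1<p<\infty$, the \emph{weak-$\ell_p$ norm} is $\max_rr^{1/p-1}\tp_r(x)$.

\begin{proposition}\label{prop:examples}
We have $\kappa(k)=1$ for non-increasing OWA norms, $\kappa(k)\le4$ for Orlicz norms, and $\kappa(k)=\Theta((\log k)^{1/p})$ for the weak-$\ell_p$ norm with fixed $p$.
\end{proposition}

\begin{proof}
By \eqref{eq:top} and Jensen's inequality, $\E[\tp_r(X)]\le\tp_r(\pool(\bnu))$. This proves the first claim.

For an Orlicz norm, scale $X$ so that $z=\pool(\bnu)$ has norm $1$. Let $\theta_0$ be the largest $\theta$ with $\bnu(\theta)\ge1$, or $0$ if there is none. Let $X'$ be $X$ with its entries capped at $\theta_0$. By Lemma~\ref{lem:phi}(c), $\E\nm{X-X'}\le\int_{\theta_0}^\infty\bnu\le1$. For $\theta\le\theta_0$, the first $\lfloor\bnu(\theta)\rfloor\ge1$ coordinates of $z$ are at least $\theta$, so $\bnu(\theta)\le2\nu_z(\theta)$. Therefore, $\E\sum_jg(X'_j)\le2\sum_jg(z_j)\le2$. Convexity gives $\nm{x}\le1+\sum_jg(x_j)$ for every $x$, and thus $\E\nm{X}\le4$.

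On vectors with at most $k$ entries, the weak-$\ell_p$ norm satisfies $\nm{x}\le\nm{x}_p\le(1+\ln k)^{1/p}\nm{x}$. The first inequality is H\"older's, and the second holds because the $r$-th largest entry is at most $r^{-1/p}\nm{x}$. Hence, $\kappa(k)\le4(1+\ln k)^{1/p}$. Conversely, let $d=\lfloor\log_2k\rfloor$, and let $X$ be uniform on the vectors $2^{-i/p}\ones_{2^i}$ for $i\in[d]$. These have norm $1$, and $\bnu(\theta)\le(2/d)\theta^{-p}$. By \eqref{eq:top}, $\Phi(\bnu)\le\frac p{p-1}(2/d)^{1/p}$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We now turn a lottery into a hard election. If a given formula is satisfiable, some committee gives each voter most of one outcome of the lottery. If the formula is far from satisfiable, no committee gives the average voter much more than the norm of the pooled vector.

\subsection{Label Cover with Long Lists}
We use the following facts \citep[Section 2]{feige}. Consider formulas in conjunctive normal form in which each clause has three distinct variables and each variable occurs in five clauses. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas (\emph{yes-formulas}) from those in which no assignment satisfies more than a $1-\varepsilon_0$ fraction of the clauses (\emph{no-formulas}).

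Given a formula with $N$ clauses and an integer $\rho\ge1$, let $U$ be the set of $\rho$-tuples of clauses, and $V$ the set of $\rho$-tuples of variables. Write $u\sim v$ if each variable of $v$ occurs in the corresponding clause of $u$. Every $u$ has $3^\rho$ neighbors, and every $v$ has $5^\rho$. A \emph{label} of $u$ is one of the $7^\rho$ tuples of satisfying assignments of its clauses. A label of $v$ is an element of $\Gamma=\{0,1\}^\rho$. For $u\sim v$, let $\pi_{uv}(\alpha)\in\Gamma$ be the restriction of the label $\alpha$ to $v$. A labeling satisfies the edge $uv$ if $\pi_{uv}$ maps the label of $u$ to that of $v$. For a yes-formula, some labeling satisfies all edges. For a no-formula, every labeling satisfies at most a $2^{-c_0\rho}$ fraction of them, where $c_0>0$ is an absolute constant \citep{raz}.

Our candidates will be the triples $(u,z,\alpha)$, where $z\in[S]$ is a copy index and $\alpha$ is a label of $u$. For a set $W$ of triples, define the lists $W_{u,z}=\{\alpha:(u,z,\alpha)\in W\}$ and the weights
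\[
w_v(\beta)\coloneqq\E_{u\sim v,\ z\in[S]}\bigl|W_{u,z}\cap\pi_{uv}^{-1}(\beta)\bigr|.
\]
A committee may spend its seats on a few very long lists. The next lemma covers this possibility. It uses the fact that long lists spread out under projection, which was exploited in a different form by \citet{hastad}.

\begin{lemma}\label{lem:lists}
There is an absolute constant $\gamma>0$ such that, for every no-formula and every $W$ with $|W|\le S|U|$, we have $\E_v[\max_\beta w_v(\beta)]\le2^{1-\gamma\rho}$.
\end{lemma}

\begin{proof}
Let $\beta_v$ maximize $w_v$. By regularity, the quantity to be bounded is $\E_{u,z}\E_{v\sim u}|W_{u,z}\cap\pi_{uv}^{-1}(\beta_v)|$. Let $K=2^{c_0\rho/2}$.

Fix $z$. Label each $v$ by $\beta_v$, and each $u$ with $1\le|W_{u,z}|\le K$ by a uniformly random element of its list. An edge at such a vertex $u$ is satisfied with probability at least $|W_{u,z}\cap\pi_{uv}^{-1}(\beta_v)|/K$. Hence, the lists of size at most $K$ contribute at most $K2^{-c_0\rho}=2^{-c_0\rho/2}$.

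Now consider a list $A=W_{u,z}$ with $|A|>K$. If two labels $\alpha,\alpha'$ differ in $H(\alpha,\alpha')$ of their $\rho$ components, then their projections to a random neighbor agree with probability at most $(2/3)^{H(\alpha,\alpha')}$. Fix a constant $p>1$ with $1+6(2/3)^p\le2^{c_0/4}$. By H\"older's inequality, every $\alpha$ satisfies
\[
\sum_{\alpha'\in A}(2/3)^{H(\alpha,\alpha')}\le|A|^{1-1/p}\bigl(1+6(2/3)^p\bigr)^{\rho/p}\le|A|\,2^{-c_0\rho/(4p)}.
\]
The square of $|A\cap\pi_{uv}^{-1}(\beta_v)|$ is at most the number of ordered pairs in $A$ with equal projections. Therefore, $\E_{v\sim u}|A\cap\pi_{uv}^{-1}(\beta_v)|\le|A|\,2^{-c_0\rho/(8p)}$. The average list size is at most $1$, so the lemma holds with $\gamma=c_0/(8p)$.
\end{proof}

\subsection{From Lotteries to Elections}
A \emph{base profile} is a profile of non-negative utilities that need not sum to one. We write $B(W)$ for the welfare of $W$ in a base profile, divided by the number of voters.

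\begin{proposition}\label{prop:reduction}
Let $X$ be uniform on rational vectors $x^1,\dots,x^d$ with at most $s$ entries each. Let $\rho$ satisfy $2^{1-\gamma\rho}\le1/d^2$, and let $S\ge2s$ be a power of $5$. Given a formula with $N$ clauses, set $k=SN^\rho$. In time polynomial in $k$, $7^\rho$, $d^{2^\rho}$, and the size of the vectors, one can construct a base profile on $7^\rho k$ candidates with the following properties.
\begin{enumerate}
\item[(a)] Every positive utility is an entry of some $x^i$. The total utility of each voter is at most $14^\rho\max_i\nm{x^i}_1$.
\item[(b)] For a yes-formula, some set $W^*$ of $k$ candidates has $B(W^*)\ge\frac12\E\nm{X}$.
\item[(c)] For a no-formula, every set $W$ of at most $k$ candidates has $B(W)\le9\,\Phi(\bnu)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Pad the vectors with zeros to length $s$. The candidates are the triples $(u,z,\alpha)$. A \emph{slot} of $v$ is a pair $(u,z)$ with $u\sim v$ and $z\in[S]$. There is one voter for each outcome of the following experiment, whose three choices are independent and uniform.

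Choose a vertex $v\in V$, a function $g:\Gamma\to[d]$, and a pair $(\sigma_0,\sigma_1)\in\mathbb F^2$, where $\mathbb F$ is the field with $5^\rho S$ elements. Identify the slots of $v$ with $\mathbb F$, fix an injection $\iota:\Gamma\times[s]\to\mathbb F$, and let
\[
\xi_{\beta,j}=\sigma_0+\sigma_1\iota(\beta,j),\qquad a_{\beta,j}=x^{g(\beta)}_j .
\]
The slots $\xi_{\beta,j}$ are uniform and pairwise independent. The pair $(\beta,j)$ \emph{offers} the value $a_{\beta,j}$ to every candidate $(u,z,\alpha)$ with $(u,z)=\xi_{\beta,j}$ and $\pi_{uv}(\alpha)=\beta$. The utility of the voter for a candidate is the largest value offered to it, or zero if there is none. There are $2^\rho$ choices of $\beta$, and each pair makes at most $7^\rho$ offers. This proves (a).

\medskip\noindent{\bf Yes-formulas.}
Take labels $\alpha_u,\beta_v$ that satisfy all edges, and let $W^*$ consist of all triples $(u,z,\alpha_u)$. Fix $v$ and $g$, and let $\beta=\beta_v$. Call $j$ \emph{isolated} if $\xi_{\beta,j'}\ne\xi_{\beta,j}$ for all $j'\ne j$. This has probability at least $1-s/S\ge1/2$. The values $a_{\beta,j}$ of the isolated indices are the utilities of distinct members of $W^*$. By convexity and monotonicity, the expected utility for $W^*$ is at least $\frac12\nm{x^{g(\beta)}}$. Averaging over $g$ and $v$ proves (b).

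\medskip\noindent{\bf No-formulas.}
Fix $W$ and $v$. Write $w_\beta=w_v(\beta)$, $\lambda=\sum_\beta w_\beta$, and $w^*=\max_\beta w_\beta$. Let $M_{\beta,j}$ be the number of members of $W$ that receive an offer from $(\beta,j)$. These variables are pairwise independent, and jointly independent of $g$. The distribution of $M_{\beta,j}$ has mean $w_\beta$ and does not depend on $j$; let $M_\beta$ have this distribution.

If $a_{\beta,j}>0$ and $M_{\beta,j}\ge1$, the \emph{block} $(\beta,j)$ consists of $M_{\beta,j}$ copies of $a_{\beta,j}$. The positive utilities of the voter for the members of $W$ form a sub-multiset of the union of the blocks. Call a block \emph{large} if $M_{\beta,j}\ge\bnu(a_{\beta,j})$, and \emph{small} otherwise. We will use that, for all $b,\theta>0$,
\begin{equation}\label{eq:rank}
\frac1d\,\bigl|\{(i,j):x^i_j\ge\theta,\ \bnu(x^i_j)\le b\}\bigr|\le\min\{b,\bnu(\theta)\}.
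\end{equation}
Indeed, if $a$ is the smallest entry counted, then the left side is at most $\bnu(a)$, which is at most the right side.

\emph{Large blocks.} We apply the triangle inequality, then \eqref{eq:rank} integrated over $\theta$, and then Lemma~\ref{lem:phi}(c). The expected norm of the union of the large blocks is at most
\begin{equation}\label{eq:large}
\sum_\beta\sum_{b\ge1}\Pr[M_\beta=b]\,L(b)\int_0^\infty\min\{b,\bnu(\theta)\}\,d\theta
\le\sum_\beta\E[M_\beta]\,\Phi(\bnu)=\lambda\,\Phi(\bnu).
\end{equation}

\emph{Small blocks.} For an integer $q\ge0$, let $Z_q$ be the total size of the small blocks with $\bnu(a_{\beta,j})\le2^q$. Let $Y=\sup_qZ_q/2^q$. If $\bnu(\theta)\le1$, then no small block has value at least $\theta$. If $2^{q-1}<\bnu(\theta)\le2^q$ with $q\ge1$, then the small blocks of value at least $\theta$ have total size at most $Z_q\le2Y\bnu(\theta)$. By Lemma~\ref{lem:phi}(b), the union of the small blocks has norm at most $(1+2Y)\Phi(\bnu)$.

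It remains to bound $\E[Y]$. Let $\omega_i=\sum_{\beta:g(\beta)=i}w_\beta$. By \eqref{eq:rank}, $\E[Z_q\mid g]\le2^qd\max_i\omega_i$. Each $\omega_i$ has mean $\lambda/d$, and $\sum_i\Var(\omega_i)\le\sum_\beta w_\beta^2\le\lambda w^*$. Thus,
\[
\E\bigl[d\max_i\omega_i\bigr]\le\lambda+d\sqrt{\lambda w^*}.
\]
Given $g$, the variable $Z_q$ is the sum of the pairwise independent terms $M_{\beta,j}\ind[M_{\beta,j}<\bnu(a_{\beta,j})]$, over the pairs with $a_{\beta,j}>0$ and $\bnu(a_{\beta,j})\le2^q$. By \eqref{eq:rank}, the expected number of such pairs with a given $\beta$ is at most $2^q$. Hence,
\[
\sum_{q\ge0}\frac{\E[\Var(Z_q\mid g)]}{4^q}
\le\sum_\beta\E\Bigl[M_\beta^2\sum_{q\ge0:\,2^q\ge M_\beta}2^{-q}\Bigr]
\le\sum_\beta2\,\E[M_\beta]=2\lambda .
\]
The supremum of the deviations $|Z_q-\E[Z_q\mid g]|/2^q$ is at most the square root of the sum of their squares. We conclude that $\E[Y]\le\lambda+d\sqrt{\lambda w^*}+\sqrt{2\lambda}$.

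Together with \eqref{eq:large}, this bounds the expected utility for $W$, given $v$, by
\[
\bigl(1+3\lambda+2d\sqrt{\lambda w^*}+2\sqrt{2\lambda}\bigr)\Phi(\bnu).
\]
Finally, $\E_v[\lambda]=|W|/k\le1$ by regularity, and $\E_v[w^*]\le1/d^2$ by Lemma~\ref{lem:lists}. By the Cauchy--Schwarz inequality, $B(W)\le(6+2\sqrt2)\Phi(\bnu)\le9\,\Phi(\bnu)$.
\end{proof}

\subsection{Arbitrary Norms}
The reduction is efficient only if $d$ is small. The next lemma shows that logarithmically many equally likely outcomes always suffice.

\begin{lemma}\label{lem:witness}
Let $\ell=\lceil\log_2s\rceil$ and $d=2(\ell+2)$. There are $d$ vectors, each with at most $s$ entries and with all entries in $\{1,1/2,\dots,2^{-\ell}\}$, whose uniform lottery $X$ satisfies $\Phi(\bnu)\le1$ and $\E\nm{X}\ge\kappa(s)/8-3/2$.
\end{lemma}

\begin{proof}
Start from a lottery with at most $s$ entries, count function $\mu$, $\Phi(\mu)=1$, and expected norm at least $\kappa(s)/2$. Lemma~\ref{lem:phi}(c) gives $\int_0^\infty\min\{1,\mu\}\le1$. Thus, $\mu(\theta)<1$ for $\theta>1$, and $\int_1^\infty\mu\le1$. Capping the entries at $1$ therefore lowers the expected norm by at most $1$. So does deleting the entries below $2^{-\ell}$. After rounding the remaining entries down to powers of two, the expected norm is at least $\kappa(s)/4-1$.

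Now vary the probabilities of the outcomes to maximize the expected norm, keeping fixed their sum and the count function at the $\ell+1$ possible entries. A basic optimal solution has at most $\ell+2=d/2$ outcomes $y^i$, with probabilities $p_i>0$.

Let $n_i=\lceil p_id/2\rceil$ and $\lambda_i=p_id/(2n_i)\le1$, so that $\sum_in_i\le d$. Let $x^i$ be the vector with count function $\lfloor\lambda_i\nu_{y^i}\rfloor$. Take $n_i$ copies of each $x^i$, and add zero vectors to reach $d$ vectors in total. Their uniform lottery $X$ has $\bnu\le\mu$. Since $\lambda_i\nu_{y^i}(\theta)\le\nu_{x^i}(\theta)+\ind[\theta\le1]$, Lemma~\ref{lem:phi}(b) gives
\[
\lambda_i\nm{y^i}\le\Phi(\lambda_i\nu_{y^i})\le\nm{x^i}+1 .
\]
Therefore, $\E\nm{X}\ge\frac12\sum_ip_i\nm{y^i}-1\ge\kappa(s)/8-3/2$.
\end{proof}

The next theorem concerns algorithms that are given the exact unit-sum utilities. Such an algorithm can simulate any polynomial-time rule with polynomially many thresholds.

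\begin{theorem}\label{thm:hard}
Fix any norm, and a deterministic polynomial-time algorithm that maps unit-sum utility profiles to committees.
\begin{enumerate}
\item[(a)] If, for some fixed $s$, its approximation ratio is always at most $\kappa(s)/400$, then $\mathrm{P}=\NP$.
\item[(b)] If, for some $\varepsilon\in(0,1)$, its approximation ratio is at most $\kappa(\lfloor k^{1-\varepsilon}\rfloor)/400$ for all large $k$, then $\NP\subseteq\QP$.
\end{enumerate}
For a randomized algorithm, the same hypotheses on the expected welfare imply that NP has randomized polynomial-time or quasi-polynomial-time algorithms, respectively.
\end{theorem}

\begin{proof}
Given a formula with $N$ clauses and a value of $s$, apply Proposition~\ref{prop:reduction} to the vectors of Lemma~\ref{lem:witness}, with the smallest admissible $\rho$ and $S$. There are $m_0=7^\rho k$ candidates, and all utilities are at most $1$. Divide the utilities by $m_0$. Add $km_0$ dummy candidates, among which each voter splits the rest of her unit of utility equally. The dummies in any committee add at most $1/m_0$ to her utility.

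We measure welfare in units of $n/m_0$. For a no-formula, every committee has welfare at most $9+1=10$. For a yes-formula, $\opt\ge\kappa(s)/16-3/4$. Suppose that the algorithm has ratio at most $D=\kappa(s)/400$ on this election, so that $D\ge1$. For a yes-formula, we then have $\opt\ge24D$, and the algorithm returns welfare at least $24$. Evaluating its output decides the formula. A randomized algorithm returns welfare at least $\opt/(2D)\ge12$ with probability at least $1/(2D)$, so $O(D)$ runs suffice.

For (a), the vectors, $d$, and $\rho$ are fixed, and the reduction takes polynomial time. For (b), take $s=2^{\lceil\log_2N\rceil^2}$. Then $d=O(\log^2N)$ and $\rho=O(\log\log N)$. Thus, $k=SN^\rho=s^{1+o(1)}$, and $k^{1-\varepsilon}\le s$ for large $N$. We find the vectors by trying all of the at most $(s+1)^{(\ell+1)d}$ possibilities, maximizing $\E\nm{X}$ subject to $\Phi(\bnu)\le1$. This number and $d^{2^\rho}$ are quasi-polynomial in $N$, and hence so is the total running time.
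\end{proof}

Theorems~\ref{thm:rules} and~\ref{thm:hard}(a) give the following dichotomy.

\begin{corollary}\label{cor:dichotomy}
Assume that $\mathrm{P}\ne\NP$. For every norm, the following are equivalent:
\begin{enumerate}
\item The pooling gap is bounded.
\item A deterministic polynomial-time rule with $O(\log m)$ thresholds has constant distortion.
\item Given the exact utilities, the optimal welfare can be approximated within a constant factor in deterministic polynomial time.
\end{enumerate}
\end{corollary}

If $\NP\not\subseteq\QP$, then Theorems~\ref{thm:alg} and~\ref{thm:hard}(b) determine the best approximation ratio up to a constant factor whenever $\kappa(k)=O(\kappa(\lfloor\sqrt k\rfloor))$. By Proposition~\ref{prop:examples}, this ratio is $\Theta((\log k)^{1/p})$ for the weak-$\ell_p$ norm.

\section{Factorial Utility}\label{sec:factorial}
We now give one norm for which Lemma~\ref{lem:universal} and the deterministic bound of Theorem~\ref{thm:rules} are both tight. For an integer $r\ge1$, let $\psi(r)=2^{j-1}$, where $j$ is the least positive integer with $j!\ge r$. The \emph{factorial norm} is
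\[
\nm{x}\coloneqq\max_{r\ge1}\frac{\tp_r(x)}{\psi(r)} .
\]
It is normalized, monotone, symmetric, and computable in polynomial time. Throughout this section, $m$ is sufficiently large and $\Lambda=\ln m$. The least $j$ with $j!\ge m$ is $(1+o(1))\Lambda/\ln\Lambda$, so $\psi(m)\le e^{\Lambda/\ln\Lambda}$.

\subsection{The Pooling Gap}
Any well-separated utility values in a wide range support a lottery with a large gap. This freedom will let us adapt the lottery to the thresholds of a rule.

\begin{lemma}\label{lem:ladder}
Let $h>0$ and $G\ge e^{\Lambda/\ln\Lambda}$. Let $a_1,\dots,a_d\in[hG/m,\,h/G]$ satisfy $a_i\ge2\Lambda a_{i+1}$ for $i<d$. Let $s_i$ be the least positive integer with $a_is_i\ge h\psi(s_i)$, and let $x^i=a_i\ones_{s_i}$. Then $d\le\Lambda$, $s_i\le m$, $\nm{x^i}\ge h$, and $a_is_i\le2hG$. The uniform lottery on $x^1,\dots,x^d$ has $\Phi(\bnu)\le20h/d$.
\end{lemma}

\begin{proof}
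We have $d\le\Lambda$ because $(2\Lambda)^{d-1}\le m$. Since $a_im\ge hG\ge h\psi(m)$ and $a_i<h$, we have $2\le s_1\le\dots\le s_d\le m$. The bound $\nm{x^i}\ge h$ is immediate. The minimality of $s_i$ gives $a_is_i\le h\psi(s_i)+a_i\le2h\psi(s_i)\le2hG$.

It follows that $a_{i+1}s_{i+1}\ge h\psi(s_i)\ge a_is_i/2$, and so $s_{i+1}\ge\Lambda s_i$. If $(j-1)!<s_i\le j!$, then $j\le\Lambda$, and thus $s_{i+1}>j!$. Hence, $\psi(s_{i+1})\ge2\psi(s_i)$. By \eqref{eq:top},
\[
\tp_r(\pool(\bnu))\le\frac1d\sum_{i:\,s_i\le dr}a_is_i+r\max_{i:\,s_i>dr}a_i\le\frac{4h\psi(dr)}d+\frac{h\psi(dr)}d .
\]
The first term is bounded by a geometric sum, and the second by the minimality of $s_i$.

Let $r_0=\lceil\sqrt\Lambda\,\rceil!$. If $r_0\le r\le j!$, then $j\ge\sqrt\Lambda$ and $dr\le(j+2)!$. For $r\ge r_0$, we thus have $\psi(dr)\le4\psi(r)$, and the bound above is at most $20h\psi(r)/d$. For $r<r_0$, we have $\tp_r(\pool(\bnu))\le ra_1\le r_0h/G\le h/d$, because $\Lambda r_0=e^{O(\sqrt\Lambda\ln\Lambda)}\le G$.
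\end{proof}

Take $G=e^{\Lambda/\ln\Lambda}$ and a longest geometric sequence with ratio $2\Lambda$. The lemma gives $\kappa(m)=\Omega(\Lambda/\ln\Lambda)$. Combining this with Lemma~\ref{lem:universal} and Theorems~\ref{thm:alg} and~\ref{thm:hard}, we obtain the following.

\begin{corollary}\label{cor:factorial}
The factorial norm has $\kappa(k)=\Theta(\log k/\log\log k)$. Unless $\NP\subseteq\QP$, this is the order of the best deterministic polynomial-time approximation ratio for its welfare.
\end{corollary}

\subsection{Deterministic Rules with Arbitrary Thresholds}
After a deterministic rule has made its choice, we may raise the utilities of the rejected candidates within their threshold intervals. A rule that withstands this must solve the original instance much better than its distortion suggests. Let $\zeta=1/(8\min\{t,\Lambda\})$.

\begin{lemma}\label{lem:inflate}
Consider a deterministic rule with distortion at most $D$ for $m$ candidates and committee size $k$. Let $R\ge1$, and assume that $t\le\Lambda$ or $R=1$. Take a base profile on at most $m/2$ candidates in which each voter has total utility at most $\zeta/R$. Suppose that no threshold lies in $(a,Ra]$ for any positive base utility $a$. Then one call to the rule yields a set $W$ of at most $k$ base candidates such that, for every set $W'$ of at most $k$ base candidates,
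\[
R\cdot B(W'\setminus W)\le D\Bigl(B(W)+\frac{4L(k)}m\Bigr).
\]
\end{lemma}

\begin{proof}
If $t\le\Lambda$, choose an integer $Q\in[m/4,m/2]$ such that no threshold lies in $((1-\zeta)/Q,1/Q]$. To see that one exists, note that a threshold $\tau$ excludes the integers in $((1-\zeta)/\tau,1/\tau]$. If it excludes some $Q\le m/2$, then $1/\tau\le m$, so it excludes at most $\zeta m+1$ integers. In total, at most $m/8+\Lambda$ choices are excluded. If $t>\Lambda$, choose any integer $Q\in[m/4,m/2]$.

Add $Q$ dummy candidates, among which each voter splits the rest of her unit of utility equally. Fill up to $m$ candidates with candidates of utility zero. Run the rule, and let $W$ be the set of base candidates that it selects.

Now multiply the utilities for all base candidates outside $W$ by $R$, and adjust the dummies to restore unit sums. If $R=1$, nothing changes. Otherwise, the dummy utilities stay in $[(1-\zeta)/Q,1/Q]$. In both cases, the reports and the selected committee are unchanged. In the new profile, this committee has welfare at most $n(B(W)+L(k)/Q)$, whereas $\opt\ge nR\cdot B(W'\setminus W)$.
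\end{proof}

\begin{theorem}\label{thm:product}
There is an absolute constant $\eta>0$ such that the following holds, unless $\NP\subseteq\QP$. Let $t=t(m)\in[m]$ be computable in time $\mathrm{poly}(m)$, and consider any deterministic polynomial-time rule with $t$ thresholds. For infinitely many $m$, there is a committee size for which its distortion under the factorial norm exceeds
\[
\eta\cdot\min\Bigl\{t,\frac{\ln m}{\ln\ln m}\Bigr\}\cdot m^{1/t}.
\]
\end{theorem}

\begin{proof}
Let $t^*=\min\{t,\Lambda/\ln\Lambda\}$ and $\Delta=\Lambda/t$. Suppose that the distortion is at most $D=\eta t^*e^\Delta$ for all large $m$ and all $k$, where $\eta\le1/20$ is sufficiently small. We show how to decide a formula with $N$ clauses in quasi-polynomial time.

We use two results of \citet[Lemma 4.1 and Theorem 4.3]{source}. First, finite distortion with $k<m$ requires $\tau_t\le1/(m-k)$. Second, the distortion for $k=1$ is at least $\max\{1,(m-1)^{1/t}-1\}$, which is at least $m^{1/t}/4$. The second result gives $t\ge1/(4\eta)$, so we may assume that $t$ exceeds any given absolute constant.

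\medskip\noindent{\bf Parameters.}
Let $m=2^{\lceil\log_2N\rceil^2}$, and let $\rho=O(\log\Lambda)$ be the least integer with $2^{1-\gamma\rho}\le1/\Lambda^2$. Set
\[
G=e^{\Delta+\Lambda/\ln\Lambda},\qquad h=G^{-4}.
\]
(The reduction uses close rational approximations of irrational parameters; the estimates below leave room for this.) Since $N^\rho=e^{O(\sqrt\Lambda\ln\Lambda)}$, for large $N$ we have
\begin{equation}\label{eq:G}
\max\{10N^\rho,\ 2\cdot14^\rho,\ 8\Lambda,\ 20D\}\le G\le m^{1/20}.
\end{equation}
In particular, $\zeta\ge1/G$. Choose a power $S$ of $5$ such that $k=SN^\rho$ lies in $(m/(5G^5),\,m/G^5]$. Then $S\ge2m/G^6$. Compute the thresholds that the rule uses for $m$ and $k$.

Call a value \emph{usable} if it lies in $[G^4/m,\,G^{-5}]$. A \emph{ladder} consists of usable values $a_1,\dots,a_d$ with $a_i\ge2\Lambda a_{i+1}$, and a number $R\in[1,G]$, such that no threshold lies in any $(a_i,Ra_i]$ and
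\[
d\ge720,\qquad dR>724D .
\]
If $t>\Lambda$, we also require that $R=1$.

\medskip\noindent{\bf A ladder decides the formula.}
The vectors of Lemma~\ref{lem:ladder} have $s_i\le2hG/a_i\le m/G^6\le S/2$ entries, and $d\le\Lambda$. We can therefore apply Proposition~\ref{prop:reduction} to them, in time quasi-polynomial in $N$. The base profile has $7^\rho k\le m/2$ candidates. Each voter has total utility at most $14^\rho\cdot2hG\le G^{-2}\le\zeta/R$. Let $W$ be the set given by Lemma~\ref{lem:inflate}, and note that $4L(k)/m\le4G^{-5}\le h/d$.

For a no-formula, $B(W)\le9\,\Phi(\bnu)\le180h/d$. Suppose that $B(W)\le180h/d$ for a yes-formula. By subadditivity, $B(W^*\setminus W)\ge h/2-180h/d\ge h/4$. Lemma~\ref{lem:inflate} then gives $Rh/4\le181Dh/d$, contradicting $dR>724D$. Hence, comparing $B(W)$ with $180h/d$ decides the formula.

It remains to find a ladder. We distinguish two cases.

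\medskip\noindent{\bf Case 1: $\Delta<60$.}
Take $R=1$ and a longest geometric sequence of usable values with ratio $2\Lambda$. By \eqref{eq:G}, it has $d\ge\Lambda/(3\ln\Lambda)$ terms. Since $D\le\eta e^{60}\Lambda/\ln\Lambda$, this is a ladder if $\eta$ is small enough.

\medskip\noindent{\bf Case 2: $\Delta\ge60$.}
Now $t\le\Lambda$ and $\zeta=1/(8t)$. Since $\tau_t\le2/m$, the thresholds cut $[2/m,\zeta)$ into at most $t$ \emph{pieces} of the form $[a,ae^\ell)$. We call $\ell$ the \emph{length} of the piece. The lengths sum to $\Lambda-\ln(16t)$. We first show that every piece satisfies
\begin{equation}\label{eq:piece}
e^\ell\le20D,\qquad\text{and hence}\qquad\ell\le\Delta+\ln t^* .
\end{equation}
As $D\ge1$, we may assume that $e^\ell\ge2$. Let $R=\min\{e^\ell/2,G\}$ and $q=\min\{k,\lfloor\zeta/(Ra)\rfloor\}\ge1$. Place $2k$ base candidates on a cycle. For each of the $2k$ arcs of $q$ consecutive candidates, create a voter with utility $a$ on this arc and zero elsewhere. Let $W$ be given by Lemma~\ref{lem:inflate}, and let $W'$ consist of $k$ base candidates outside $W$.

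Clearly, $B(W)\le aL(q)$. An average arc contains $q/2$ members of $W'$, and $L(z)\ge zL(q)/q$ for $z\le q$. Thus, $B(W')\ge aL(q)/2$. We also have $L(k)/m\le aL(q)$. If $q=k$, this holds because $a\ge1/m$. Otherwise, it follows from $L(k)\le kL(q)/q$ and $aq\ge\zeta/(2R)\ge1/(2G^2)\ge k/m$. Lemma~\ref{lem:inflate} now gives $R\le10D$. Since $10D<G$, we have $R=e^\ell/2$, which proves \eqref{eq:piece}.

Next, we show that many usable pieces are not much shorter than $\Delta$. Define the \emph{excess} of a piece as $\ell-\Delta+30$, and call the piece \emph{long} if its excess is non-negative. The excesses of all pieces sum to at least $30t-\ln(16t)\ge29t$, and hence so do those of the long pieces.

A long piece has length at least $\Delta/2$. The left endpoints that are not usable lie in two ranges, whose logarithmic lengths sum to at most $9\ln G$. The number of long pieces with such an endpoint is therefore at most $2+18\ln G/\Delta=20+18t/\ln\Lambda$. By \eqref{eq:piece}, their total excess is at most
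\[
\Bigl(20+\frac{18t}{\ln\Lambda}\Bigr)(30+\ln t^*)\le20(30+\ln t)+18t\Bigl(\frac{30}{\ln\Lambda}+1\Bigr)\le20t,
\]
as $t$ and $m$ are large. The long pieces with a usable left endpoint thus have total excess at least $9t$.

For an integer $j\ge0$, let $J_j$ be the number of these pieces with excess at least $j$. Then $\sum_jJ_j\ge9t$, so $J_j\ge te^{-j}$ for some $j$. Fix such a $j$, and set $R=e^{\Delta-30+j}/2$. By \eqref{eq:piece}, $1\le R\le10D\le G$. Sort the left endpoints of the $J_j$ pieces in decreasing order. Starting with the first, keep every $b$-th one, where
\[
b=\Bigl\lceil\frac{2\ln(2\Lambda)}\Delta\Bigr\rceil\le1+\frac{3t\ln\Lambda}\Lambda\le\frac{4t}{t^*}.
\]
The values kept are usable, and consecutive ones differ by a factor of at least $2\Lambda$. For each of them, $(a,Ra]$ lies inside its piece. Their number satisfies $d\ge J_j/b\ge t^*e^{-j}/4$. Hence, for small enough $\eta$,
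\[
dR\ge\frac{t^*e^{\Delta-30}}8=\frac{e^{-30}}{8\eta}\,D\ge10^4D .
\]
Since $R\le10D$, we also have $d\ge1000$. This is a ladder, and it can be computed from the thresholds in polynomial time.
\end{proof}

Theorems~\ref{thm:rules} and~\ref{thm:product}, together with Lemma~\ref{lem:universal}, give the full deterministic tradeoff.

\begin{corollary}
Unless $\NP\subseteq\QP$, the optimal distortion of deterministic polynomial-time rules with $t$ thresholds, in the worst case over norms and committee sizes, is $\Theta(\min\{t,\log m/\log\log m\}\cdot m^{1/t})$.
\end{corollary}

\section{Conclusion and Open Problems}
Without computational limits, logarithmically many thresholds give constant distortion for every monotone symmetric norm. If $\mathrm{P}\ne\NP$, deterministic polynomial-time rules retain this guarantee exactly for the efficiently computable norms with bounded pooling gap. If $\NP\not\subseteq\QP$, efficiency costs deterministic rules a factor of $\Theta(\min\{t,\log m/\log\log m\})$ in the worst case, on top of the factor $m^{1/t}$ that is due to the ballots.

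Some questions remain. For randomized rules, the lower bounds of Section~\ref{sec:lower} apply, but we have not shown that the two losses multiply. Lemma~\ref{lem:inflate} changes the utilities after the committee is known, so a different argument would be needed. Our lower bounds that grow with $k$ or $m$ use quasi-polynomial reductions, and it would be desirable to base them on $\mathrm{P}\ne\NP$. Finally, we have not optimized constants. Finding the exact approximation threshold of each norm with bounded pooling gap would extend the result of \citet{barman} beyond concave scores.

\end{document}
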